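\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\wss}{\omega^{\mathrm{ss}}}
\newcommand{\tss}{\theta^{\mathrm{ss}}}
\newcommand{\bss}{b^{\mathrm{ss}}}
\newcommand{\Bss}{B^{\mathrm{ss}}}
\newcommand{\Bmax}{B^{\mathrm{max}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Square-Root Law for Buffer Occupancy in Bidirectional
bittide Systems under Proportional Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lall and Spalink computed the steady-state buffer occupancy of a
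bittide system in which all links share one proportional gain. We ask
how far the worst-case occupancy can be reduced by giving each link
its own positive gain. We use their fluid model and steady initial
conditions, on a connected bidirectional network with $n\geq3$ nodes.
Suppose the oscillator tolerance is $\eps$, every link has latency
$l$, and the gains at each node sum to at most $K$. We prove that on
every such network the optimum is $\eps(l+1/K)\sqrt{w+1}$, up to a
factor $O(\log n)$. Here $w$ is the largest scale at which the network
has two independent cycles, and is at most the diameter. On a mesh or
torus of side $N$ and fixed dimension at least two, a common gain
gives occupancy $\Omega(N)$ in these units, and the best gains give
$N^{1/2+o(1)}$. The lower bound holds in steady state and persists as
$K\to\infty$. The upper bound includes the transient.
\end{abstract}

\section{Introduction}

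A bittide system lets a network of machines compute in lockstep
without a reference clock~\cite{bms,ls}. Each node sends one frame per
tick on each outgoing link, holds arriving frames in elastic buffers,
and steers its oscillator according to how full those buffers are.
Every frame of headroom in a buffer adds to communication latency, so
the designer wants the occupancies to stay close to their starting
values.

Lall and Spalink~\cite{source} proved that the occupancies converge in
a fluid model of proportional control, and gave a formula for the
limit. The formula reflects two effects. The controller needs a
nonzero occupancy to hold a frequency correction, and a higher gain
reduces this need. Also, a change of frequency changes the number of
frames in flight, and the buffers must make up the difference whatever
the gain. Both effects can accumulate across a large network.

The analysis in~\cite{source} uses the same gain on all links. Nothing
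in the mechanism requires this, since the fluid model converges for
any positive link gains. In this paper we determine, up to logarithmic
factors, how much this freedom is worth on every bidirectional network
with equal latencies. We also give bounds for unequal latencies.

The answer is the square root of a geometric quantity that we call the
width of the network. A tree or a ring has width zero. A mesh or torus
of fixed dimension at least two has width comparable to its diameter.
On such meshes and tori, therefore, tuning improves on a common gain
by a polynomial factor, but no positive gains keep the occupancy
bounded as the network grows. The lower bound concerns linear feedback
with fixed offsets, and does not cover nonlinear controllers or
procedures that recenter the buffers. The gains in the upper bound
depend on the topology. They are explicit for meshes, and in general
come from a fixed-point theorem.

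\section{Notation}

Let $\G$ be a connected simple undirected graph with vertex set $\V$,
with $n\geq2$ vertices and diameter $D$. An \emph{arc} is an ordered
pair of adjacent vertices. We write $\dist$ for graph distance,
$\|\cdot\|$ for the maximum norm, and $\log$ for the logarithm to base
two. For $u\in\R^n$, let $\Lip(u)$ be the maximum of $|u_i-u_j|$ over
all arcs. A cycle is \emph{isometric} if distances along it equal
distances in $\G$.

A \emph{transition matrix} is a stochastic matrix $P$ that is
supported on the arcs. It is \emph{full} if it is positive on every
arc. We always write $Q=P-I$, and call the Markov chain defined by $P$
the \emph{walk}. A vector $h$ is \emph{harmonic} at $i$ if $(Qh)_i=0$.
The entrywise product of two vectors satisfies
\begin{equation}\label{eqn:product}
  (Q(\chi v))_i=\chi_i(Qv)_i+\sum_jP_{ij}(\chi_j-\chi_i)v_j .
\end{equation}

\begin{defn}
Let $R\geq1$ be an integer. A \emph{double loop of width $R$} consists
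of the following, for some $p\geq2$.
\begin{itemize}
\item There are $p$ nonempty connected vertex sets, called
  \emph{hubs}, at pairwise distance at least $R$.
\item There are $p+1$ paths, called \emph{strands}, at pairwise
  distance at least $R$. The two ends of each strand lie in different
  hubs.
\end{itemize}
The \emph{width} $w$ of $\G$ is the largest width of a double loop in
$\G$, or zero if there is none.
\end{defn}

The basic example is a ladder, with two rails as hubs and three rungs
as strands. Clearly $w\leq D$. If we extend the hubs to a partition of
$\V$ into $p$ connected sets, then each strand uses an edge between
two of the sets. A graph with a double loop thus has at least $n+1$
edges, and so trees and rings have $w=0$.

\section{Modeling}

\subsection{Fluid model with link gains}

Each edge of $\G$ is a pair of opposite links. The link from $j$ to
$i$ has latency $l_{ij}\in[l_-,l_+]$, where $l_-\geq0$, and node $i$
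applies the gain $k_{ij}$ to its buffer for this link. The base
frequencies $\wu_i$ are unknown constants in
$[\omega_0-\eps,\omega_0+\eps]$, where $0<\eps<\omega_0$. We fix a
gain budget $K>0$.

\begin{defn}
The gains are \emph{admissible} if $k_{ij}>0$ on every arc and
$K_i=\sum_jk_{ij}\leq K$ at every node. They define the full
transition matrix $P_{ij}=k_{ij}/K_i$.
\end{defn}

Throughout we use the \emph{steady initial conditions}
of~\cite{source}. That is, the oscillators run freely until time zero,
when all controllers start, and each buffer's offset is its occupancy
at that time. Let $\theta_i(t)$ be the change in the phase of clock
$i$ since time zero, and let $b_{ij}(t)$ be the change in the
occupancy of its buffer for the link from $j$. Then $\theta(t)=t\wu$
for $t\leq0$, and for $t\geq0$
\begin{equation}\label{eqn:model}
\begin{aligned}
  \dot\theta_i(t)&=\wu_i+\sum_jk_{ij}b_{ij}(t),\\
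  b_{ij}(t)&=\theta_j(t-l_{ij})-\theta_i(t)+l_{ij}\wu_j .
\end{aligned}
\end{equation}
With equal gains this is the fluid model of~\cite{source}.

\subsection{Limiting behavior}

We use a standard fact about the delayed consensus equation
\begin{equation}\label{eqn:consensus}
  \dot\zeta_i(t)=\sum_jk_{ij}\bigl(\zeta_j(t-l_{ij})-\zeta_i(t)\bigr).
\end{equation}
For admissible gains and continuous initial data, the solution stays
in any interval that contains the initial data, and converges to a
multiple of $\one$; see~\cite{schmidt,pjm}.

\paragraph{Steady state.} We follow the derivation in~\cite{source}.
Let $z>0$ be the stationary distribution of $P$. Define the
nonnegative matrix $M$ by $M_{ii}=1/K_i$ and $M_{ij}=P_{ij}l_{ij}$ on
arcs, with zeros elsewhere. Set
\[
  \wss=\frac{z^\tp M\wu}{z^\tp M\one},\qquad \delta=\wu-\wss\one .
\]
The scalar $\wss$ is a convex combination of the base frequencies, so
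$\|\delta\|\leq2\eps$. Since $z^\tp M\delta=0$, there are $\tss$ and
$\bss$ such that
\begin{equation}\label{eqn:ss}
  -Q\tss=M\delta,\qquad \bss_{ij}=\tss_j-\tss_i+l_{ij}\delta_j .
\end{equation}
The function $\theta(t)-\wss t\one-\tss$
satisfies~\eqref{eqn:consensus}, and hence $b(t)\to\bss$. We study the
worst cases over the allowed base frequencies,
\[
  \Bss=\max_{\wu}\|\bss\|,\qquad
  \Bmax=\sup_{\wu}\,\sup_{t\geq0}\|b(t)\|,
\]
which satisfy $\Bss\leq\Bmax$.

\paragraph{The gradient constant.} Both quantities are governed by one
number.

\begin{defn}
The \emph{gradient constant} $\gamma(P)$ of a transition matrix is the
least $\gamma$ such that
\[
  \Lip(u)\leq\gamma\|Qu\|\qquad\text{for all }u\in\R^n,
\]
or $\infty$ if there is no such $\gamma$.
\end{defn}

We have $\gamma(P)\geq1$, because $\|Qu\|\leq\Lip(u)$. If $P$ is full,
then $\Lip(u)$ and $\|Qu\|$ are both norms modulo constant vectors, so
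$\gamma(P)$ is finite and attained.

\begin{lem}\label{lem:reduce}
Suppose the gains are admissible, and let $\gamma=\gamma(P)$.
\begin{enumerate}
\item[(a)] $\Bss\geq\eps(l_-+1/K)\gamma-4\eps l_+$.
\item[(b)] If $n\geq3$ and all latencies equal $l$, then
  $\Bss\geq\eps(l+1/K)\gamma/9$.
\item[(c)] If $K_i=K$ for all $i$, then
  $\Bmax\leq4\eps(l_++1/K)\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $u$ and an arc $(x,y)$ with $\|Qu\|=1$ and
$u_x-u_y=\gamma$. The null space of $Q$ is spanned by $\one$, so there
is a vector $g$ such that
\[
  -g^\tp Qv=v_x-v_y\qquad\text{for all }v\in\R^n .
\]
By adding a multiple of $z$ we arrange that $g^\tp M\one=0$. Taking
$v=u$ shows that $\|g\|_1\geq\gamma$. Choose $\sigma\in\{-1,1\}^n$
with $g_i=\sigma_i|g_i|$. Taking $v=\sigma$ gives
\[
  \sum_{i,j}|g_i|P_{ij}(1-\sigma_i\sigma_j)=\sigma_x-\sigma_y\leq2 .
\]
The weights $|g_i|P_{ij}$ sum to $\|g\|_1$, and we have just shown
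that the arcs with $\sigma_i\neq\sigma_j$ carry total weight at most
one. Therefore
\[
  g^\tp M\sigma
  =\sum_i\frac{|g_i|}{K_i}+\sum_{i,j}|g_i|P_{ij}l_{ij}\sigma_i\sigma_j
  \geq(l_-+1/K)\|g\|_1-2l_+ .
\]
Let $\wu=\omega_0\one+\eps\sigma$. By~\eqref{eqn:ss},
$\tss_x-\tss_y=g^\tp M\delta=\eps g^\tp M\sigma$. This differs from
$\bss_{yx}$ by at most $2\eps l_+$.

(b) Some vertex $j$ has distinct neighbors $x$ and $y$. Choose $\wu$
with $\wu_x-\wu_y=2\eps$. By~\eqref{eqn:ss},
\[
  \bss_{xj}+\bss_{jx}-\bss_{yj}-\bss_{jy}=2\eps l .
\]
Hence $8\Bss\geq4\eps l$, and we add this inequality to (a).

(c) The frequency $\omega=\dot\theta$ is continuous, since $b(0)=0$.
Differentiating~\eqref{eqn:model} shows that it
satisfies~\eqref{eqn:consensus} with initial data $\wu$. Hence
$\|\omega(t)-\wu\|\leq2\eps$ for all $t$. Now
\[
  b_{ij}(t)=\theta_j(t)-\theta_i(t)+r_{ij},\qquad
  r_{ij}=\int_{t-l_{ij}}^t\bigl(\wu_j-\omega_j(s)\bigr)\,ds,
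\]
and $|r_{ij}|\leq2\eps l_+$. By~\eqref{eqn:model} we have
$(Q\theta(t))_i=(\omega_i(t)-\wu_i)/K-\sum_jP_{ij}r_{ij}$. It follows
that $\Lip(\theta(t))\leq2\eps(l_++1/K)\gamma$. Adding $2\eps l_+$ and
using $\gamma\geq1$ gives the result.
\end{proof}

The next lemma allows zero gains to be used in constructions.

\begin{lem}\label{lem:full}
Suppose $P$ is a transition matrix with $\gamma=\gamma(P)<\infty$. Let
$P^0$ be the matrix of the simple random walk, and let
$\eta=1/(4\gamma)$. Then $P'=(1-\eta)P+\eta P^0$ is full and
$\gamma(P')\leq2\gamma$.
\end{lem}

\begin{proof}
We have $\|(P-P')u\|\leq2\eta\Lip(u)$, and so
$\Lip(u)\leq\gamma\|(P'-I)u\|+\frac12\Lip(u)$.
\end{proof}

\section{Optimal buffer occupancy}

We can now state the main result. The letters $c$ and $C$ denote
positive absolute constants.

\begin{thm}\label{thm:main}
Consider the model~\eqref{eqn:model} on a connected bidirectional
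network with $n$ nodes, width $w$ and diameter $D$.
\begin{enumerate}
\item[(a)] All admissible gains satisfy
\[
  \Bss\geq\eps(l_-+1/K)\sqrt{\frac{w}{102\log n}}-4\eps l_+ .
\]
\item[(b)] There are admissible gains, depending only on $\G$ and $K$,
such that
\[
  \Bmax\leq C\eps(l_++1/K)
  \min\bigl\{\sqrt{w+1}\,\log n,\ \sqrt{D\log n}\bigr\}.
\]
\item[(c)] Suppose $n\geq3$ and all latencies equal $l$, and let
$\tau=\eps(l+1/K)$. Then, taking infima over admissible gains,
\[
  c\,\tau\sqrt{\frac{w+1}{\log n}}\leq\inf\Bss\leq\inf\Bmax
  \leq C\tau\sqrt{w+1}\,\log n .
\]
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:reduce} and the inequality $\gamma\geq1$, it is
enough to prove the corresponding bounds on $\gamma(P)$ for full
transition matrices, taking $k_{ij}=KP_{ij}$ for the upper bound.
These bounds are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\subsection{Lower bound}

We first show that the differences of a harmonic vector decay
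exponentially away from the boundary, on the length scale $\gamma^2$.
This is the origin of the square root.

\begin{lem}\label{lem:decay}
Let $P$ be full, $\gamma=\gamma(P)$ and $r=\lceil16\gamma^2\rceil$.
Let $m\geq0$ be an integer. Suppose $h\in[0,1]^n$ is harmonic at every
vertex at distance less than $mr$ from $x$. Then
$|h_x-h_y|\leq2^{-m}$ for every neighbor $y$ of $x$.
\end{lem}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $m\geq1$
and $f=2^{m-1}(h-h_x\one)$. If $\dist(x,i)<r$, then $f$ is harmonic at
$i$, and by the induction hypothesis $|f_j-f_i|\leq1$ for every
neighbor $j$ of $i$. We must show that $|f_y|\leq1/2$. Define
\[
  v_i=\sqrt r\,\sin(f_i/\sqrt r),\qquad
  \chi_i=\max\{0,\,1-\dist(x,i)/r\},\qquad u=\chi v .
\]
Suppose $\chi_i>0$. By Taylor's theorem, for each neighbor $j$ the
difference $v_j-v_i$ is within $1/(2\sqrt r)$ of
$(f_j-f_i)\cos(f_i/\sqrt r)$. Since $f$ is harmonic at $i$, we get
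$|(Qv)_i|\leq1/(2\sqrt r)$. Also $\|v\|\leq\sqrt r$ and
$\Lip(\chi)\leq1/r$. So~\eqref{eqn:product} gives
$\|Qu\|\leq3/(2\sqrt r)$.

On the other hand $u_x=0$, and since $|f_y|\leq1$ and $r\geq16$,
\[
  |u_y|\geq\Bigl(1-\frac1r\Bigr)\Bigl(1-\frac1{6r}\Bigr)|f_y|
  \geq\frac34|f_y| .
\]
The definition of $\gamma$ now gives
$|f_y|\leq2\gamma/\sqrt r\leq1/2$.
\end{proof}

As a consequence, walks started in the hubs at the two ends of a
strand must leave a wide neighborhood of these three sets in almost
the same way. This requires a total probability of nearly one that the
walks head along the strand. Each hub has only one unit of probability
to spend, and there are more strands than hubs.

\begin{thm}\label{thm:lower}
Every full transition matrix satisfies $w\leq102\,\gamma(P)^2\log n$.
\end{thm}

\begin{proof}
Take $\gamma$ and $r$ as in Lemma~\ref{lem:decay}, and let
$m=\lceil2\log n\rceil$. Then $r\leq17\gamma^2$ and $m\leq3\log n$, so
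it is enough to show that $w\leq2mr$. Suppose that there is a double
loop of width greater than $2mr$, with $p$ hubs. For a vertex set $X$,
write $X^+=\{i:\dist(i,X)<mr\}$.

Choose a vertex $x_A$ in each hub $A$. Start the walk at $x_A$ and
stop it on first leaving $A^+$. It stops almost surely, at distance
exactly $mr$ from $A$. For a strand $S$, let $\pi(A,S)$ be the
probability that it stops in $S^+$. The sets $S^+$ are disjoint, so
\begin{equation}\label{eqn:budget}
  \sum_S\pi(A,S)\leq1\qquad\text{for each hub }A .
\end{equation}

Fix a strand $S$ with ends in the hubs $A$ and $A'$, and let
$\Omega=(A\cup S\cup A')^+$. Let $h_i$ be the probability that the
walk from $i$ visits the complement of $\Omega$, and that the first
vertex it visits there is at distance $mr$ from $A$. Then $h$ is
harmonic on $\Omega$.

No vertex is within distance $mr$ of both hubs. So if the stopped walk
from $x_A$ ends outside $S^+$, it has just left $\Omega$ for the first
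time, at distance $mr$ from $A$. If the stopped walk from $x_{A'}$
ends outside $S^+$, it has just left $\Omega$ for the first time, at
distance greater than $mr$ from $A$. Hence
\[
  h_{x_A}\geq1-\pi(A,S),\qquad h_{x_{A'}}\leq\pi(A',S).
\]
There is a path from $x_A$ to $x_{A'}$ inside $A\cup S\cup A'$ with
fewer than $n$ edges. By Lemma~\ref{lem:decay}, $h$ changes by at most
$n^{-2}$ along each of them. Therefore
\[
  \pi(A,S)+\pi(A',S)>1-1/n .
\]
The strands are disjoint, so $p+1\leq n$. Summing over the strands
gives a total greater than $(p+1)(1-1/n)\geq p$, which
contradicts~\eqref{eqn:budget}.
\end{proof}

\subsection{Upper bound}

The walk that we construct combines a drift toward a set $Z$ with
diffusion across the edges. For any placement of the diffusion, an
entropy estimate controls an average over the edges, weighted by that
placement. A fixed point then turns this average into a maximum.

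\begin{lem}\label{lem:fixed}
Let $Z\subseteq\V$ be nonempty, let $U=\V\setminus Z$, and let some of
the arcs be designated as \emph{free}. Suppose that from every vertex
there is a path to $Z$ with at most $\rho$ arcs that are not free,
where $\rho\geq1$. Then the rows of a transition matrix indexed by $U$
can be chosen so that the following holds. Let $q_i$ be the
probability that the step from $i$ is not free. If $v=0$ on $Z$ and
$|(Qv)_i|\leq q_i$ for all $i\in U$, then
\[
  \Lip(v)\leq12\sqrt{\rho\Lambda},\qquad
  \text{where }\Lambda=1+\ln(4\rho n).
\]
\end{lem}

\begin{proof}
We may assume that $U$ is nonempty. For each $x\in U$, fix a path
$\Pi_x$ as in the hypothesis that is simple and stops at its first
vertex in $Z$. Let $F$ be the set of edges with at least one end in
$U$.

\emph{A family of walks.} Let $s$ and $\kappa$ be probability
distributions on $U$ and $F$ respectively. Put $s'_x=s_x+1/n$ and
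$\kappa'_e=\kappa_e+1/|F|$, so that $s'$ and $\kappa'$ each have total
mass at most two. For each arc $(i,j)$ with $i\in U$, define
\[
  \mu_{ij}=\rho\kappa'_{\{i,j\}}+\sum_{x:\,(i,j)\in\Pi_x}s'_x,\qquad
  \nu_i=\sum_j\mu_{ij},\qquad P_{ij}=\mu_{ij}/\nu_i .
\]
These probabilities are positive. Hence the Green's matrix
$\Gamma=(I-P_{UU})^{-1}$ exists, is nonnegative, and is continuous in
$(s,\kappa)$. We set $\Gamma_{ia}=0$ for $i\in Z$ and $a\in U$.

The net outflow of $\mu$ at $i\in U$ is
\[
  \alpha_i=\nu_i-\sum_{j\in U}\mu_{ji}
  =s'_i+\rho\sum_{j\in Z:\,\{i,j\}\in F}\kappa'_{\{i,j\}} .
\]
Thus $\alpha_i\geq1/n$, and the total $A=\sum_i\alpha_i$ is at most
$2+2\rho\leq4\rho$. In matrix form $\alpha^\tp=\nu^\tp(I-P_{UU})$, or
equivalently $\alpha^\tp\Gamma=\nu^\tp$. The flow on the arcs that are
not free is
\begin{equation}\label{eqn:mass}
  \sum_{a\in U}q_a\nu_a\leq2\rho\sum_e\kappa'_e+\rho\sum_xs'_x
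  \leq6\rho .
\end{equation}
For a vertex $x$ and an edge $e=\{x,y\}$, define
\[
  T_x=\sum_{a\in U}q_a\Gamma_{xa},\qquad
  E_e=\sum_{a\in U}q_a
  \bigl(\sqrt{\Gamma_{xa}}-\sqrt{\Gamma_{ya}}\bigr)^2 .
\]
We claim that
\begin{equation}\label{eqn:average}
  \sum_{x\in U}s_xT_x\leq6\rho,\qquad
  \sum_{e\in F}\kappa_eE_e\leq6\Lambda .
\end{equation}
The first inequality follows from $s\leq\alpha$,
$\alpha^\tp\Gamma=\nu^\tp$ and~\eqref{eqn:mass}.

\emph{The entropy estimate.} To prove the second, fix $a\in U$ and let
$h_i=\Gamma_{ia}/\Gamma_{aa}$. This is the probability that the walk
from $i$ visits $a$ before $Z$. Let $\phi(\xi)=\xi\ln\xi-\xi$, with
$\phi(0)=0$. For $\xi>0$ and $\xi'\geq0$,
\[
  \phi(\xi')-\phi(\xi)-(\xi'-\xi)\ln\xi
  =\xi'\ln(\xi'/\xi)-\xi'+\xi
  \geq\bigl(\sqrt{\xi'}-\sqrt\xi\bigr)^2,
\]
where we used $\ln t\geq1-1/t$ at $t=\sqrt{\xi'/\xi}$. Suppose
$i\in U$ and $h_i>0$. Then $(Qh)_i\ln h_i=0$, because $h$ is harmonic
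at $i$ unless $i=a$, and $h_a=1$. Hence
\[
  \sum_jP_{ij}\bigl(\sqrt{h_j}-\sqrt{h_i}\bigr)^2\leq(Q\phi(h))_i .
\]
This also holds if $i\in U$ and $h_i=0$, since $h$ then vanishes at
all neighbors of $i$. Multiply by $\nu_i$ and sum over $U$. Since
$\phi(h)$ vanishes on $Z$, we obtain
\[
  \sum_{i\in U}\sum_j\mu_{ij}\bigl(\sqrt{h_j}-\sqrt{h_i}\bigr)^2
  \leq-\sum_{i\in U}\alpha_i\phi(h_i)
  \leq H\bigl(1+\ln(A/H)\bigr),
\]
where $H=\sum_i\alpha_ih_i$ and the last step is Jensen's inequality.
We have $H\geq\alpha_a\geq1/n$ and $\Gamma_{aa}H=\nu_a$. Multiplying
by $\Gamma_{aa}$ therefore gives
\[
  \sum_{i\in U}\sum_j\mu_{ij}
  \bigl(\sqrt{\Gamma_{ja}}-\sqrt{\Gamma_{ia}}\bigr)^2\leq\Lambda\nu_a .
\]
Now multiply by $q_a$, sum over $a$, and apply~\eqref{eqn:mass}. Every
$e\in F$ has an orientation $(i,j)$ with $i\in U$ and
$\mu_{ij}\geq\rho\kappa_e$, so~\eqref{eqn:average} follows.

\emph{The fixed point.} Map $(s,\kappa)$ to the set of pairs of
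distributions supported on the maximizers of $T$ in $U$ and of $E$ in
$F$, respectively. This map has nonempty convex values, and it has a
closed graph because $T$ and $E$ are continuous. By Kakutani's theorem
it has a fixed point, and we use the walk defined by that point.
There~\eqref{eqn:average} says that $T_x\leq6\rho$ for all $x$ and
$E_e\leq6\Lambda$ for all $e$. For vertices and edges inside $Z$ these
quantities are zero.

Finally, if $v$ is as in the statement then
$v_x=-\sum_{a\in U}\Gamma_{xa}(Qv)_a$ for every $x$. For an edge
$e=\{x,y\}$, the Cauchy--Schwarz inequality gives
\[
  |v_x-v_y|\leq\sum_{a\in U}q_a|\Gamma_{xa}-\Gamma_{ya}|
  \leq\sqrt{2E_e(T_x+T_y)}\leq12\sqrt{\rho\Lambda}. \qedhere
\]
\end{proof}

With no free arcs, this lemma gives the bound in terms of the
diameter. To replace the diameter by the width, we show that a graph
of small width resembles a tree away from one vertex or one cycle.

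Given a nonempty set $Z$, the \emph{depth} of a vertex is its distance
from $Z$, and a \emph{descent} is a shortest path to $Z$. Two vertices
of equal depth $j$ are in the same \emph{cluster} if they are joined
by a path whose vertices all have depth at least $j$.

\begin{lem}\label{lem:structure}
Let $R=w+1$. There is a set $Z$, either a single vertex or an
isometric cycle, such that any two vertices in the same cluster of
depth at least $14R$ are at distance less than $29R$.
\end{lem}

\begin{proof}
Let $Z$ be an isometric cycle of length at least $12R$ if there is
one, and any vertex otherwise. Suppose $x$ and $y$ are in the same
cluster of depth $j\geq14R$, and $\dist(x,y)\geq29R$. Fix a path $\Pi$
joining them at depth at least $j$, and a descent from each. We
construct a double loop of width $R$, which is a contradiction.

\emph{Case 1: $Z$ is a cycle.} At most $12R-2$ vertices of $Z$ are at
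distance less than $3R$ from the end of either descent. Choose
$o\in Z$ at distance at least $3R$ from both ends. We take three hubs:
\begin{itemize}
\item $A_1$ is the vertex set of $\Pi$;
\item $A_2=\{i\in Z:\dist(i,o)\leq R\}$;
\item $A_3$ consists of $\{i\in Z:\dist(i,o)\geq2R\}$ and the vertices
  of the two descents that have depth at most $j-R$.
\end{itemize}
Each is connected. Comparing depths shows that $A_1$ is at distance at
least $R$ from the other two. The vertices of $A_3\cap Z$ are at
distance at least $R$ from $A_2$. A vertex of depth $t$ on either
descent is at distance at least $\max\{t,2R-t\}\geq R$ from $A_2$.

We take four strands. Two consist of the first $R$ edges of each
descent, and join $A_1$ to $A_3$. They are at least $27R$ apart, and
at least $13R$ from $Z$. The other two are the segments of $Z$ on
which $R\leq\dist(\cdot,o)\leq2R$. They join $A_2$ to $A_3$, and are
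$2R$ apart because $Z$ is isometric.

\emph{Case 2: $Z$ is a vertex.} We add edge sets modulo two. A cycle
that is not isometric is a sum of shorter cycles, as one sees by
splitting it along a shortcut. So every edge set with even degrees is
a sum of isometric cycles, and in the present case these all have
length less than $12R$.

The two hubs are formed by the first $14R$ edges of each descent. They
are at least $R$ apart. Let $t\in\{j,\,j-7R,\,j-14R\}$, and let $x_t$
and $y_t$ be the hub vertices of depth $t$. They are joined by a path
$\Pi_t$ at depth at least $t$. Let $\Delta_t$ be the sum of the
descents from $x_t$ and $y_t$. Then $\Pi_t+\Delta_t$ has even degrees,
and so it is a sum of isometric cycles. Write this sum as $W_1+W_2$,
where $W_1$ collects the cycles that have a vertex of depth less than
$t$. Then
\[
  \Pi_t+W_2=\Delta_t+W_1 .
\]
All edges on the left lie at depth at least $t$, and all edges on the
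right lie at depth at most $t+6R$. The only vertices of odd degree in
this edge set are $x_t$ and $y_t$. It therefore contains a path from
$x_t$ to $y_t$ with all depths in $[t,t+6R]$. The three values of $t$
give three strands at pairwise distance at least $R$.
\end{proof}

\begin{thm}\label{thm:upper}
There is a full transition matrix $P$ such that
\[
  \gamma(P)\leq C\min\bigl\{\sqrt{w+1}\,\log n,\ \sqrt{D\log n}\bigr\}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:full} we need not make $P$ full. For the second
bound, apply Lemma~\ref{lem:fixed} with $Z=\{o\}$ a single vertex, no
free arcs, and $\rho=D$, and choose row $o$ arbitrarily. Then $q_i=1$
for all $i\neq o$. If $\|Qu\|\leq1$, the lemma applies to
$u-u_o\one$, and gives $\Lip(u)=O(\sqrt{D\log n})$.

For the first bound, take $R$ and $Z$ from
Lemma~\ref{lem:structure}.

\emph{The free arcs.} Given a cluster of depth $j\geq1$, all of its
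neighbors of depth $j-1$ lie in one cluster, its \emph{parent}. The
clusters thus form a tree with root $Z$. Every edge of $\G$ lies
within a cluster or joins a cluster to its parent.

For each cluster that has children, designate one child with the most
descendants as \emph{heavy}, and the others as \emph{light}. Joining
heavy children to their parents divides the tree into \emph{heavy
paths}, some of which may be single clusters. The subtree of a light
child is at most half the size of its parent's subtree. So a path to
the root meets at most $1+\log n$ heavy paths.

For each heavy path, choose a descent from a vertex of its deepest
cluster. This descent meets each cluster of the heavy path in one
vertex, the \emph{center} of that cluster. The free arcs are those
from the center of a heavy child to the center of its parent.

\emph{The walk.} From any vertex we can reach $Z$ as follows. While
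the depth is at least $14R$, move to the center of the current
cluster, follow free arcs to the end of its heavy path, and, unless
this is $Z$, take one more descending step. By
Lemma~\ref{lem:structure}, each round uses at most $29R$ arcs that are
not free. Once the depth is less than $14R$, follow a descent. The
number of arcs used that are not free is at most
\[
  29R(1+\log n)+14R\leq72R\log n=:\rho .
\]
Choose the rows of $P$ outside $Z$ by Lemma~\ref{lem:fixed}. If $Z$ is
a cycle, let the walk on $Z$ go deterministically around it. If $Z$ is
a vertex, choose its row arbitrarily.

\emph{The estimate.} Suppose $\|Qu\|\leq1$. Then
$|u_i-u_j|\leq\dist(i,j)$ for all $i,j\in Z$, because $Z$ is a vertex
or an isometric cycle along which $u$ changes by at most one per step.
Hence
\[
  \bar u_i=\min_{j\in Z}\bigl(u_j+\dist(i,j)\bigr)
\]
agrees with $u$ on $Z$, and $\Lip(\bar u)\leq1$.

We now define a vector $\psi$ that is constant on clusters, working
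outward from $\psi=0$ on $Z$. A light child has the same value as its
parent. For a heavy child with free arc $(i,j)$, set
\[
  \psi_i=\psi_j+\bar u_j-\bar u_i-(Qu)_i .
\]
Then $\Lip(\psi)\leq2$. So $\hat u=\bar u+\psi$ has
$\Lip(\hat u)\leq3$, and $\hat u_j-\hat u_i=(Qu)_i$ on every free arc
$(i,j)$. The vector $v=u-\hat u$ vanishes on $Z$, and for $i\notin Z$
\[
  |(Qv)_i|
  =\Bigl|\sum_jP_{ij}\bigl((Qu)_i-(\hat u_j-\hat u_i)\bigr)\Bigr|
  \leq4q_i ,
\]
since a free arc contributes zero to the sum. Applying
Lemma~\ref{lem:fixed} to $v/4$ gives
$\Lip(u)\leq3+48\sqrt{\rho\Lambda}$. As $R\leq n$ we have
$\Lambda=O(\log n)$, and so $\gamma(P)=O(\sqrt R\log n)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Examples}

\begin{cor}
Let $\G$ be the mesh or the torus on $\{0,\dots,N-1\}^d$, where
$d\geq2$ is fixed and $N\geq3$. Suppose all latencies equal $l$, and
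let $\tau=\eps(l+1/K)$. The following hold with constants that depend
only on $d$.
\begin{enumerate}
\item[(a)] Every admissible common gain has $\Bss=\Omega(\tau N)$.
\item[(b)] All admissible gains have
  $\Bss=\Omega(\tau\sqrt{N/\log N})$.
\item[(c)] Some admissible gains have $\Bmax=O(\tau\sqrt{N\log N})$.
  On the mesh there are explicit admissible gains with
  $\Bmax=O(\tau\sqrt N)$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) A common gain gives the simple random walk. Take the Laplacian
eigenvector $u_x=\cos(\pi(x_1+\frac12)/N)$ on the mesh, or
$u_x=\cos(2\pi x_1/N)$ on the torus. Then $\Lip(u)\geq1/N$ and
$\|Qu\|\leq4\pi^2/N^2$, and Lemma~\ref{lem:reduce}(b) applies.

(b) Let $R=\lfloor N/3\rfloor$. In a coordinate plane, take the hubs
$\{0\}\times[0,2R]$ and $\{R\}\times[0,2R]$, with rungs at heights
$0$, $R$ and $2R$. This shows that $w\geq R$, and
Theorem~\ref{thm:main}(c) applies.

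(c) The first claim follows from Theorem~\ref{thm:main}(b). On the
mesh, let the walk decrease a uniformly chosen nonzero coordinate by
one, with an arbitrary step at the origin. By Lemmas~\ref{lem:reduce}
and~\ref{lem:full}, it is enough to show that
$\gamma(P)\leq4d\sqrt N$.

Consider the continuous-time chain in which each nonzero coordinate
decreases independently at rate one. Its generator $\mathcal L$
satisfies $\|\mathcal Lu\|\leq d\|Qu\|$. If $\pi^x_t$ is its law at
time $t$ when started from $x$, then
\[
  u_x-u_0=-\int_0^\infty(\pi^x_t)^\tp\mathcal Lu\,dt .
\]
Let $x$ and $y$ be neighbors, with values $m$ and $m+1$ in the
coordinate where they differ. Put $p_j(t)=e^{-t}t^j/j!$ and
$p_{-1}=0$. Independence of the coordinates gives
\[
  \|\pi^x_t-\pi^y_t\|_1=p_m+\sum_{j=0}^m|p_{j-1}-p_j|
  =p_m+\sum_{j=0}^m|\dot p_j| .
\]
For $j\geq1$ the function $p_j$ is unimodal, with maximum
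$p_j(j)\leq(2\pi j)^{-1/2}$. The integral of the right side over $t$
is therefore at most $2+2\sum_{j=1}^m(2\pi j)^{-1/2}\leq4\sqrt N$.
\end{proof}

Logarithmic factors cannot be avoided altogether in
Theorem~\ref{thm:main}, as the next two families show.

\paragraph{A family attaining the lower bound.} Take the vertices
$(j,i)$ with $0\leq j\leq4R$ and $0\leq i\leq2^j$, and make each level
$j$ a path. For $j\geq1$, join $(j,i)$ to its one or two parents
$(j-1,\lfloor i/2\rfloor)$ and $(j-1,\lceil i/2\rceil)$. Let the walk
move to a uniformly chosen parent, and let the two vertices of level
zero step to each other.

Suppose $\|Qu\|\leq1$, and let $a_j$ be the largest difference of $u$
along an edge of level $j$. Then $a_0\leq1$ and
$a_j\leq a_{j-1}/2+2$, so $a_j\leq4$. Differences between levels are
at most $3$. By Lemma~\ref{lem:full}, some full matrix has
$\gamma\leq8$.

Take as hubs the sides $i=0$ and $i=2^j$ for $2R\leq j\leq4R$, and as
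strands the levels $2R$, $3R$ and $4R$. A path of fewer than $R$ edges
from a hub changes $i/2^j$ by less than $R2^{-R}<1$, so it cannot
reach the other hub. Hence $w\geq R\geq\frac16\log n$, and
Theorem~\ref{thm:lower} is sharp up to a constant on this family.

\paragraph{A family attaining the upper bound.} Suppose $\G$ has
minimum degree at least three and girth greater than $2r+1$, where
$r\geq1$. Let $P$ be full. Run the walk from $x$ until it is at
distance $r$ from $x$. Let $\pi(x,y)$ be the probability that the
unique shortest path from $x$ to the stopping point begins with the
arc $(x,y)$. These probabilities sum to $n$ over all arcs, so some
edge has $\pi(x,y)+\pi(y,x)\leq2/3$.

By the girth condition, no vertex is at distance $r$ from both $x$ and
$y$. Let $h_i$ be the probability that the walk from $i$ first reaches
distance $r$ from $\{x,y\}$ at a vertex closer to $x$. Then
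$h_x\geq1-\pi(x,y)$ and $h_y\leq\pi(y,x)$, so $h_x-h_y\geq1/3$. With
$\chi_i=\max\{0,1-\dist(i,\{x,y\})/r\}$, equation~\eqref{eqn:product}
gives $\|Q(\chi h)\|\leq1/r$. Hence $\gamma(P)\geq r/3$.

There are arbitrarily large $6$-regular graphs with girth
$\Omega(\log n)$ and diameter $O(\log n)$~\cite{lps}. On these, every
full $P$ has $\gamma(P)=\Omega(\sqrt{D\log n})$, so
Theorem~\ref{thm:upper} is sharp up to a constant.

\section{Related work}

The closest work is that of Lall and Spalink~\cite{source}, from which
we take the model, the initial conditions and the steady-state
calculation. They evaluate the occupancy for a given common gain, and
do not optimize over link gains. An earlier paper~\cite{res} expresses
quadratic performance measures of proportional-integral control in
terms of resistance distance. Reframing~\cite{reframing} and frame
rotation~\cite{rotation} center the buffers, in models without
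latency, by changing the controller during operation. They lie outside
the class considered here.

The design of consensus weights for fast convergence is well
studied~\cite{xiao}. Hao and Barooah~\cite{hao} showed that asymmetric
weights improve the convergence rate on lattices, and our mesh gains
have the same kind of bias. Differences between neighboring clocks are
the subject of gradient clock synchronization~\cite{fan}. There,
nonlinear algorithms achieve skew of order $\sqrt D$~\cite{lw} and,
optimally, $\log D$~\cite{llw}. The lower bounds in that theory use
uncertain message delays, whereas ours holds with known constant
latencies and constant base frequencies. We know of no earlier
characterization of the best achievable $\gamma(P)$.

Several of our tools come from other areas. Entropy is used to compare
walks from neighboring vertices in~\cite{bdky}. The averaged
estimate~\eqref{eqn:average} is similar in spirit to the localization
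of electrical flows~\cite{srs,ggns}, which is used in~\cite{single} to
obtain optimal oblivious routing from a single choice of resistances.
Those results concern net currents in reversible networks. The
constant $\gamma$ instead measures differences between expected visit
counts, and we do not require reversibility.

Double loops are a variant of fat minors~\cite{gp}, and
Lemma~\ref{lem:structure} is in the spirit of the theorem proved there
that graphs without a fat cycle resemble trees. The clusters form a
layering partition~\cite{cd}. The cycle-space argument in Case~2
follows Tim\'ar~\cite{timar}, and heavy paths are due to Sleator and
Tarjan~\cite{st}.

\section{Conclusions}

In the fluid model of a bidirectional bittide network with equal
latencies and steady initial conditions, the best positive link gains
give a worst-case occupancy that grows as the square root of the
width, up to logarithmic factors. On meshes and tori this is a
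polynomial improvement over a common gain. When the latency is
positive, a larger gain budget does not improve the exponent.

The two bounds in Theorem~\ref{thm:main}(c) differ by a factor of
order $(\log n)^{3/2}$, and on the mesh a factor $\sqrt{\log N}$
remains. We have not given an efficient or distributed method for
finding the gains on a general graph. Negative gains, one-way links,
and the effects of sampling and quantization are also not addressed.

\end{document}
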